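\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm}
\usepackage[hmargin=1in,height=8in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\lb}{\underline{b}}
\newcommand{\ub}{\overline{b}}

\title[Bail-out dividends for general Markov additive models]{On the bail-out dividend problem for general Markov additive models with a concave bound on the dividend rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
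We consider the dividend problem with compulsory capital injection when the dividend rate is bounded by a continuous non-decreasing function of the surplus, which may also depend on the regime. The risk process is a Markov additive process with jumps of either sign and a c\`adl\`ag modulator on any Polish space, subject to local boundedness and integrability conditions. If the bound is concave in the surplus, we prove that a regime-modulated refraction-reflection strategy is optimal, and we describe all optimal strategies. Concavity is sharp: for every non-concave bound of at most linear growth, there is a spectrally negative model with two regimes in which no such strategy is optimal from all initial states. For surplus-independent bounds, and under a regularity condition, we also characterize the thresholds by a system of first passage equations.
\end{abstract}

\maketitle

\noindent{\small\textbf{Keywords:} Markov additive process, capital injection, refraction-reflection strategy, surplus-dependent dividend bound, non-smooth verification.}

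\section{Introduction}

In the bail-out dividend problem, shareholders collect dividends and must cover every deficit at a proportional cost. For a spectrally negative L\'evy surplus, Avram et al.\ \cite{APP} proved that reflection at two barriers maximizes the expected net present value (NPV). When the dividend rate is bounded by a constant, the upper barrier becomes a threshold above which the maximal rate is paid. This \emph{refraction-reflection strategy} was shown to be optimal in \cite{PY} and \cite{PYY} for spectrally positive and spectrally negative L\'evy processes, respectively.

Noba, P\'erez and Yu \cite[Theorem 3.1]{NPY} extended the latter result to Markov additive processes, with one threshold per regime. They assume finitely many regimes, no upward jumps, a bound that is constant in each regime, and a drift exceeding this bound in every regime of bounded variation. The present paper removes these four restrictions and identifies the property of the bound on which the conclusion depends.

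Several extensions are already known. Noba \cite{N21} treats a single L\'evy process with two-sided jumps and a constant bound, under extra hypotheses in the case of unbounded variation. Concave surplus-dependent bounds are treated by Renaud, Roch and Simard \cite{RRS} for Brownian motion with drift, and by Gu\'erin et al.\ \cite{GMRR} for diffusions with concave drift. Neither paper has jumps or regimes. Zhu and Yang \cite{ZY} study regime-switching diffusions with a constant bound. For Markov additive processes with two-sided jumps, the results known to us concern other dividend constraints: singular dividends with finitely many regimes in \cite{MNPY}, and dividends at renewal times with a general modulator in Noba \cite{N26}. We do not treat the surplus-dependent diffusion coefficients of \cite{GMRR,ZY}.

We work with bounds that are continuous and non-decreasing in the surplus, under local boundedness and integrability conditions. Theorem \ref{main} shows that, if the bound is concave in the surplus, a modulated refraction-reflection strategy is optimal for every Markov additive process with a c\`adl\`ag modulator on a Polish space. It also describes all optimal strategies. Theorem \ref{sharp} is the converse: every non-concave bound of at most linear growth destroys this conclusion in some spectrally negative model with two regimes. For surplus-independent bounds and processes that are regular downwards, Theorem \ref{eqs} characterizes the thresholds by first passage equations. Since the modulator may record the whole past, Theorem \ref{main} also yields an optimal random threshold for non-Markovian models (Corollary \ref{nonM}).

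The proof in \cite{NPY}, following \cite{JP}, stops at the first regime switch and solves a L\'evy problem by scale functions. Here there may be no first switch, no scale function and no It\^o formula, and the value function is not known to be smooth. We proceed in two steps.
\begin{itemize}
\item[(i)] We reduce the problem to choosing the fraction of the bound that is paid out. We then estimate, path by path, the effect of changing this fraction on a short time window.
\item[(ii)] We integrate the estimate over the position of the window and apply Lebesgue's differentiation theorem. Any supergradient of the value function can serve as its derivative. The boundary condition at zero is replaced by the mutual singularity of dividends and injections.
\end{itemize}
Some ingredients are borrowed. Pathwise reductions to minimal injections appear in \cite{RRS,N26}, uniqueness of refracted paths by monotonicity in \cite{KL}, and intermediate rates on the threshold in \cite{N21}. Our description of all optimal strategies by two thresholds is modelled on \cite[Theorem 3.3]{N26}, and the first passage equations on \cite{PYY,N21,N26}. Verification through superdifferentials is familiar from the theory of viscosity solutions \cite{ZYL}.

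Section \ref{sec2} collects two facts on reflected paths. Section \ref{sec3} states the problem and the results. Step (i) is carried out in Section \ref{sec4} and step (ii) in Section \ref{sec5}. Section \ref{sec6} proves the converse. Appendix \ref{secA} constructs the strategies and proves the dynamic programming principle.

\section{Preliminaries on reflected paths}\label{sec2}

Fix a c\`adl\`ag function $X:[0,\infty)\to\R$ with $X(0)=0$. A \emph{controlled path} from $x\ge0$ consists of a locally integrable $\ell\geq0$ and a non-decreasing right-continuous $R$ with $R(0-)=0$, such that
\[
U(t):=x+X(t)-L(t)+R(t)\ge0\quad\text{for all }t\geq 0,\qquad L(t):=\int_0^t\ell(s)\,ds .
\]
Rates that agree a.e.\ are identified. The path is \emph{reflected} if $dR$ is carried by $\{t:U(t)=0\}$. By Skorokhod's lemma, this is equivalent to
\begin{equation}\label{sk}
R(t)=\sup_{s\le t}\,(L(s)-X(s)-x)^+ .
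\end{equation}
Put $R_0(t):=\sup_{s\le t}(-X(s))$ and $U_0:=X+R_0$. By \eqref{sk}, every reflected path satisfies
\begin{equation}\label{apriori}
R\le R_0+L,\qquad U\le x+U_0 .
\end{equation}

\begin{lemma}\label{comp}
If $(U,\ell,R)$ is a reflected path and $(\tilde U,\tilde\ell,\tilde R)$ is a controlled path, then
\[
(U(t)-\tilde U(t))^+\le (U(0)-\tilde U(0))^++\int_0^t1_{\{U>\tilde U\}}(\tilde\ell-\ell)\,ds .
\]
\end{lemma}
\begin{proof}
The function $\Delta=U-\tilde U$ has finite variation. Let $g$ be convex and $C^1$, with $g=0$ on $(-\infty,0]$ and $g'\le1$. The chain rule, with convexity applied at the jumps, gives
\[
g(\Delta(t))-g(\Delta(0))\le\int_{(0,t]}g'(\Delta(s))\,d\Delta(s)\le\int_0^tg'(\Delta)(\tilde\ell-\ell)\,ds .
\]
The second inequality holds because $g'\ge0$ and $g'(\Delta)=0$ on $\{U=0\}$. Let $g'\uparrow1_{(0,\infty)}$.
\end{proof}

\begin{lemma}\label{ode}
Let $f:[0,\infty)^2\to[0,\infty)$ be Borel and locally bounded, with $f(t,\cdot)$ continuous and non-decreasing. From each $x\geq 0$ there is exactly one reflected path with $\ell(t)=f(t,U(t))$. The value $U(t)$ depends only on the data on $[0,t]$, and is measurable in any parameter on which $(x,X,f)$ depends measurably.
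\end{lemma}
\begin{proof}
Uniqueness follows from Lemma \ref{comp}. The functions $f_n(t,u)=\inf_{w\ge0}\{f(t,(u-w)^+)+nw\}$ are non-decreasing and $n$-Lipschitz in $u$. They increase to $f$, locally uniformly in $u$ by Dini's theorem. The map $L\mapsto R$ in \eqref{sk} is Lipschitz for the supremum norm, so Picard iteration gives a solution $U^n$ for $f_n$.

By Lemma \ref{comp}, $U^n$ decreases to a limit $U$. Then $f_n(t,U^n(t))\to f(t,U(t))$, locally boundedly by \eqref{apriori}. Hence $L^n$ converges locally uniformly and \eqref{sk} passes to the limit. The last assertion holds for the Picard iterates and survives pointwise limits.
\end{proof}

\section{Bail-out optimal dividend problem with a general modulator}\label{sec3}

\subsection{Markov additive processes}
Let $E$ be a Polish space. Let $\Omega$ be the Skorokhod space of c\`adl\`ag paths $(X,H)$ in $\R\times E$ with $X(0)=0$, and let $(\cF_t)$ be its uncompleted natural filtration. The shift is
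\[
\theta_t:=(X(t+\cdot)-X(t),\,H(t+\cdot)).
\]
Let $(\bP_y)_{y\in E}$ be a Borel family of laws on $\Omega$ with $\bP_y(H(0)=y)=1$. We call $y$ a \emph{Markov state} if
\begin{equation}\label{markov}
\bP_y(\theta_t\in\cdot\mid\cF_t)=\bP_{H(t)}\quad\bP_y\text{-a.s., for each }t\ge0 .
\end{equation}
The family is a \emph{Markov additive process} if every state is a Markov state. The distinction matters only for Corollary \ref{nonM}.

\subsection{Absolutely continuous strategies with a surplus-dependent bound}
Let $\beta>1$ be the unit cost of capital, $r:E\to(0,\infty)$ the discount rate, and $\delta:[0,\infty)\times E\to[0,\infty)$ the bound. Write
\[
D(t):=e^{-\int_0^tr(H(s))ds},\qquad m_x(t):=\delta(x+U_0(t),H(t)).
\]

\begin{assump}\label{A1}
The functions $r$ and $\delta$ are Borel and bounded on compact sets. Each $\delta(\cdot,y)$ is continuous and non-decreasing.
\end{assump}
\begin{assump}\label{A2}
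For all $x\geq0$ and $y\in E$, we have $D(\infty)=0$ $\bP_y$-a.s.\ and
\[
\E_y\Big[\int_0^\infty D\,dR_0+\int_0^\infty D\,m_x\,dt\Big]<\infty .
\]
\end{assump}
\begin{assump}\label{A3}
Each $\delta(\cdot,y)$ is concave.
\end{assump}

Assumptions \ref{A1} and \ref{A2} are in force throughout. Assumption \ref{A3} is used only where stated.

\begin{remark}\label{finiteE}
Consider a Markov additive process with finite $E$, L\'evy measures $\Pi(i,\cdot)$ and switching jumps $J_{ij}$. If $\delta$ is bounded, Assumption \ref{A2} holds as soon as $\int_{(-\infty,-1)}|z|\,\Pi(i,dz)<\infty$ and $\E[J_{ij}^-]<\infty$ for all $i,j$. Indeed, $X$ is the sum of a martingale with variance $O(t)$, a bounded drift, and the large and switching jumps, so that $\E_y[R_0(t)]=O(1+t)$. If the upward jumps are integrable too, then $\E_y[U_0(t)]=O(1+t)$ and $\delta$ may grow linearly.
\end{remark}

A strategy $\pi=(\ell,R)$ is \emph{admissible} at $(x,y)$ if it is progressively measurable for the usual $\bP_y$-augmentation of $(\cF_t)$, is a.s.\ a controlled path from $x$, and satisfies
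\[
\ell(t)\le\delta(U(t),H(t))\ \text{ for a.e.\ }t,\qquad\E_y\int_{[0,\infty)}D\,dR<\infty .
\]
Its expected NPV and the value function are
\[
V_\pi(x,y):=\E_y\Big[\int_0^\infty D\,\ell\,dt-\beta\int_{[0,\infty)}D\,dR\Big],\qquad V(x,y):=\sup_\pi V_\pi(x,y).
\]
Derivatives of $V$ are taken in $x$, and $V'_\pm$ denote the one-sided ones.

\subsection{Markov-modulated refraction-reflection strategies}
For a Borel function $b:E\to[0,\infty]$, consider the following conditions on a controlled path.
\begin{itemize}
\item[(a)] The path is reflected.
\item[(b)] The measures $dL$ and $dR$ are mutually singular.
\item[(c)] For a.e.\ $t$, $\ell(t)=0$ if $U(t)<b(H(t))$, and $\ell(t)=\delta(U(t),H(t))$ if $U(t)>b(H(t))$.
\end{itemize}
The rate on the threshold is not prescribed, because these conditions already determine it.

\begin{proposition}\label{exist}
For each $x\ge0$ and $\omega\in\Omega$, exactly one controlled path with $\ell\le\delta(U,H)$ satisfies {\rm(a)--(c)}. It is measurable in $(x,\omega)$ and $(\cF_t)$-adapted, and $U$ is non-decreasing in $x$. It defines an admissible strategy, denoted by $\pi^b$.
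\end{proposition}

The proof is in Appendix \ref{secA}. Our main result is the following.

\begin{theorem}\label{main}
Under Assumptions \ref{A1}--\ref{A3}, the maximizers of $z\mapsto V(z,y)-z$ on $[0,\infty)$ form a non-empty compact interval $[\lb(y),\ub(y)]$, and $\lb,\ub$ are Borel.

Let $x\ge0$ and let $y$ be a Markov state. An admissible strategy is optimal at $(x,y)$ if and only if, $\bP_y$-a.s., it satisfies {\rm(a)}, {\rm(b)} and, for a.e.\ $t$,
\begin{equation}\label{rule}
\ell(t)=0\ \text{ if }U(t)<\lb(H(t)),\qquad\ell(t)=\delta(U(t),H(t))\ \text{ if }U(t)>\ub(H(t)).
\end{equation}
In particular, $V(x,y)=V_{\pi^b}(x,y)$ for every Borel $b$ with $\lb\le b\le\ub$.
\end{theorem}

\begin{remark}
A reflected path with $\ell=\delta(U,H)1_{\{U>b(H)\}}$ satisfies (b), since $dL$ is then carried by $\{U>0\}$. Whenever such a path exists, it therefore coincides with $\pi^b$. In view of Remark \ref{finiteE}, Theorem \ref{main} contains \cite[Theorem 3.1]{NPY}.
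\end{remark}

The strategies $\pi^b$ exist without Assumption \ref{A3}, but their optimality depends on it.

\begin{theorem}\label{sharp}
Let $\beta>1$ and $E=\{1,2\}$. Let $\delta(\cdot,1)$ and $\delta(\cdot,2)$ be non-negative, continuous, non-decreasing and of at most linear growth. Suppose that $\delta(\cdot,1)\not\equiv0$ and that $\delta(\cdot,2)$ is not concave. Then there are a constant discount rate and a Markov additive process, satisfying Assumptions \ref{A1} and \ref{A2}, such that for every $b:E\to[0,\infty]$,
\[
V_{\pi^b}(x,y)<V(x,y)\quad\text{for some }(x,y).
\]
The process $X$ is a standard Brownian motion in both regimes, with a bounded negative jump at the switch.
\end{theorem}

Consequently, a continuous non-decreasing bound $\delta(x)$ of at most linear growth, common to all regimes, admits an optimal $\pi^b$ in every Markov additive model satisfying Assumptions \ref{A1} and \ref{A2} if and only if it is concave.

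Theorem \ref{main} also applies without any Markov or semimartingale property.

\begin{corollary}\label{nonM}
Let $(X,Z)$ be a c\`adl\`ag process in $\R\times E_0$, with $E_0$ Polish, $X(0)=0$ and $Z(0)$ deterministic. Consider the problem above with $Z$ in place of $H$. Suppose that Assumptions \ref{A1} and \ref{A3} hold on $E_0$, and that Assumption \ref{A2} holds under the law of $(X,Z)$. Then there is a finite progressively measurable process $b(t)$, not depending on $x$, such that the strategy given by {\rm(a)--(c)} with threshold $b(t)$ is optimal for every $x\ge0$.
\end{corollary}

Finally, let $\kappa:=\inf\{t\geq0:U(t)=0\}$ under $\pi^b$ started from $x$, and put $\varphi_b(x,y):=\beta\,\E_y[D(\kappa)]$.

\begin{theorem}\label{eqs}
Consider a Markov additive process under Assumptions \ref{A1} and \ref{A2}, with $\delta(x,y)=\delta(y)$. Suppose that, under each $\bP_y$ and in the augmented filtration, $X$ is quasi-left-continuous and
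\begin{equation}\label{reg}
\inf\{t>0:X(\tau+t)<X(\tau)\}=0\quad\text{a.s., for every finite stopping time }\tau .
\end{equation}
Then a Borel function $b:E\to[0,\infty)$ satisfies $\lb\le b\le\ub$ if and only if
\begin{equation}\label{system}
\varphi_b(b(y),y)=1\qquad\text{for all }y\in E.
\end{equation}
Moreover $V(\cdot,y)$ is $C^1$, and $V'=\varphi_b$ for every such $b$.
\end{theorem}

The regularity hypotheses hold when $E$ is finite and every regime has unbounded variation. This follows from the strong Markov property and Rogozin's theorem \cite{Rog}, by which a L\'evy process of unbounded variation enters $(-\infty,0)$ immediately.

\section{An auxiliary problem on a short time window}\label{sec4}

\subsection{Reduction to payout fractions}
Let $\mu(dt):=r(H(t))D(t)\,dt$. This is a.s.\ a probability measure equivalent to Lebesgue measure. By Tonelli's theorem, $\int_{[0,\infty)}D\,dA=\int A\,d\mu$ for non-decreasing $A$ with $A(0-)=0$.

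A \emph{control} is an $(\cF_t)$-predictable process $a$ on $(0,\infty)$ with values in $[0,1]$. By Lemma \ref{ode}, it generates a reflected path from $x$ with $\ell=a\,\delta(U,H)$. We write
\[
\Phi(x,a):=\int(L-\beta R)\,d\mu,\qquad V_a(x,y):=\E_y[\Phi(x,a)].
\]
By \eqref{apriori}, we have $\delta(U,H)\le m_x$ and
\begin{equation}\label{dom}
\int(L+\beta R)\,d\mu\le\beta\int_0^\infty D\,dR_0+(1+\beta)\int_0^\infty D\,m_x\,dt .
\end{equation}
Hence this strategy is admissible.

\begin{lemma}\label{red}
For each admissible $\pi$ there is a control $a$ with $V_\pi(x,y)\le V_a(x,y)$. Equality holds if and only if $\pi$ is a.s.\ reflected, and then $\pi$ is generated by $a$.
\end{lemma}
\begin{proof}
Let $a=\ell/\delta(U,H)$, with $0/0=0$. After a change on a $dt\otimes\bP_y$-null set, $a$ is a control. Let $(\tilde U,\tilde\ell,\tilde R)$ be its path. Lemma \ref{comp} gives $\tilde U\le U$, and hence $\tilde\ell\le\ell$. Therefore
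\[
R-\tilde R=(U-\tilde U)+(L-\tilde L)\ge L-\tilde L\ge0,
\]
so that $(\tilde L-\beta\tilde R)-(L-\beta R)\ge(\beta-1)(R-\tilde R)\geq0$. Integration against $\mu$ proves the inequality. Equality forces $R=\tilde R$ and then $L=\tilde L$. Conversely, a reflected $\pi$ is generated by $a$, by the uniqueness in Lemma \ref{ode}.
\end{proof}

\begin{lemma}\label{stab}
Let controls $a,\tilde a$ be started from $x\ge\tilde x$, and put $\eta(t)=x-\tilde x+\int_0^t|a-\tilde a|m_x\,ds$. Then $|U-\tilde U|\le\eta$ and, a.s.,
\[
|\Phi(x,a)-\Phi(\tilde x,\tilde a)|\le2(1+\beta)\Big(x-\tilde x+\int_0^\infty D\,|a-\tilde a|\,m_x\,dt\Big).
\]
\end{lemma}
\begin{proof}
Write $\tilde\ell-\ell=(\tilde a-a)\delta(\tilde U,H)+a(\delta(\tilde U,H)-\delta(U,H))$. Apply Lemma \ref{comp} in both orders and add. Since $\delta$ is non-decreasing in the surplus,
\[
|U(t)-\tilde U(t)|+\int_0^ta\,|\delta(\tilde U,H)-\delta(U,H)|\,ds\le\eta(t).
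\]
Thus $x-\tilde x+\int_0^t|\ell-\tilde\ell|\,ds\le2\eta(t)$. By \eqref{sk}, both $|L-\tilde L|$ and $|R-\tilde R|$ are at most $2\eta$. Integrate against $\mu$.
\end{proof}

For fixed $(x,y)$ and a control $a$, define
\begin{align*}
S_a(t)&:=\int_{[0,t]}D\,d(L-\beta R)+D(t)V(U(t),H(t)),\\
\Gamma_a(t)&:=\sup\{V_{\tilde a}(x,y):\tilde a\text{ is a control equal to }a\text{ on }(0,t]\}.
\end{align*}
The function $\Gamma_a$ is non-increasing. Lemmas \ref{red} and \ref{stab} and Assumption \ref{A2} give
\begin{equation}\label{ends}
\Gamma_a(0+)=V(x,y),\qquad\Gamma_a(\infty)=V_a(x,y).
\end{equation}
We need dynamic programming only at deterministic times. The proof is in Appendix \ref{secA}.

\begin{proposition}\label{dpp}
The function $V$ is Borel. If $y$ is a Markov state, then $S_a(t)$ is integrable and $\Gamma_a(t)=\E_y[S_a(t)]$ for every control $a$ and every $t\geq0$.
\end{proposition}

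\subsection{Selection of the thresholds}

\begin{lemma}\label{shape}
The function $V(\cdot,y)$ is finite, non-decreasing and $\beta$-Lipschitz. Under Assumption \ref{A3} it is concave, and the first assertion of Theorem \ref{main} holds.
\end{lemma}
\begin{proof}
Finiteness follows from \eqref{dom} and Lemma \ref{red}. A strategy admissible at $x$ is admissible at any larger capital, which gives monotonicity. An injection at time $0$ gives the Lipschitz bound. Under Assumption \ref{A3}, a convex combination of admissible strategies is admissible at the same combination of initial capitals. Hence $V(\cdot,y)$ is concave.

Let $M(t)=\int_0^tm_1\,ds$, so that $\E_y\int M\,d\mu<\infty$. For $x\ge1$, Assumption \ref{A3} gives $m_x\le xm_1$. Every control therefore satisfies $L-\beta R\le\min\{x+X^+,xM\}$. By dominated convergence,
\[
\limsup_{x\to\infty}\frac{V(x,y)}x\le\E_y\int(1\wedge M)\,d\mu<1,
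\]
where the strict inequality holds because $M(t)<1$ for small $t$. So the continuous concave function $V(z,y)-z$ tends to $-\infty$, and its maximizers form a non-empty compact interval. The endpoints are the infima of the rational $z\geq0$ with $V'_+(z,y)\le1$ and with $V'_+(z,y)<1$, respectively. They are therefore Borel.
\end{proof}

\subsection{The effect of a short perturbation}
Suppose that Assumption \ref{A3} holds. Fix $x$ and write $m=m_x$. For $t\ge h>0$, put $\Delta_hA(t)=A(t)-A(t-h)$ and
\begin{gather*}
M_h(t):=\int_{t-h}^tm\,du,\qquad G_h(t):=\int_{t-h}^tD\,m\,du,\\
e_h(t):=\int_{t-h}^t\Big[(D(u)-D(t))m(u)+D(t)\min\big\{m(u),\,\delta(M_h(t),H(u))-\delta(0,H(u))\big\}\Big]du .
\end{gather*}
On every path,
\begin{equation}\label{small}
0\le e_h\le G_h,\qquad e_h(t)=o(h)\ \text{ as }h\downarrow0,\text{ for a.e.\ }t.
\end{equation}
Indeed, the first summand contributes $o(h)$, because $D$ is continuous and $m$ is locally bounded. For the second, let $t$ be a Lebesgue point of all the functions $w_n=\delta(1/n,H)-\delta(0,H)$. Then $\limsup_{h\downarrow0}e_h(t)/h\le w_n(t)$ for every $n$, and $w_n(t)\to0$.

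Lebesgue's theorem, the continuity of translations in $L^1$ and Assumption \ref{A2} also give
\begin{equation}\label{L1}
h^{-1}G_h1_{[h,\infty)}\longrightarrow D\,m\qquad\text{a.e.\ and in }L^1(dt\otimes\bP_y).
\end{equation}

\begin{lemma}\label{local}
Let $a,\tilde a$ be controls from $x$ that agree on $(0,t-h]$. Put $\lambda=\tilde L(t)-L(t)$ and $\rho=\tilde R(t)-R(t)$. Then $|\lambda|$, $|\rho|$ and $\sup_{[0,t]}|\tilde U-U|$ are at most $M_h(t)$, and
\begin{gather}
S_{\tilde a}(t)-S_a(t)=D(t)\big[\lambda-\beta\rho+V(U(t)-\lambda+\rho,H(t))-V(U(t),H(t))\big]+\epsilon,\label{loc1}\\
D(t)\int_{t-h}^t|\tilde\ell-\tilde a\,\delta(U,H)|\,du\le e_h(t),\label{loc2}\\
-\min\{\Delta_hL(t),\Delta_hR(t)\}\le\rho\le\int_{t-h}^t(\tilde\ell-\ell)^+du,\label{loc3}
\end{gather}
where $|\epsilon|\le(1+\beta)e_h(t)$.
\end{lemma}
\begin{proof}
The two paths agree on $[0,t-h]$, and both rates lie in $[0,m]$. By \eqref{sk}, $|\tilde L(u)-L(u)|$ and $|\tilde R(u)-R(u)|$ are at most $\int_{t-h}^um\,ds$ for $u\ge t-h$. The bound on $\tilde U-U$ comes from Lemma \ref{stab}. Integration by parts gives \eqref{loc1} with
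\[
\epsilon=\int_{t-h}^t\big[\tilde L-L-\beta(\tilde R-R)\big]d\mu,\qquad|\epsilon|\le(1+\beta)\int_{t-h}^t(D(u)-D(t))m(u)\,du .
\]
By concavity and monotonicity, $|\delta(\tilde U,H)-\delta(U,H)|\le\delta(M_h(t),H)-\delta(0,H)$ on $[t-h,t]$. The left side is also at most $m$, which proves \eqref{loc2}.

On $[0,t]$ we have $-\Delta_hL(t)\le\tilde L-L\le\int_{t-h}^t(\tilde\ell-\ell)^+du$. By \eqref{sk}, $\rho$ obeys the same bounds. Finally, $\tilde R(t)\ge R(t-h)$ gives $\rho\ge-\Delta_hR(t)$.
\end{proof}

\section{Optimal strategies for concave bounds}\label{sec5}

\subsection{Proof of Theorem \ref{main}}
The first assertion is part of Lemma \ref{shape}. The last one follows from the characterization, since (c) implies \eqref{rule} when $\lb\le b\le\ub$. Below, $C$ depends only on $\beta$, and $h\downarrow0$ along a sequence.

\emph{(i) Sufficiency.} Let an admissible strategy satisfy (a), (b) and \eqref{rule}. By Lemma \ref{red}, it is generated by a control $a$. Define
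\[
p(t):=\begin{cases}1,&\text{if }\lb(H(t))\le U(t)\le\ub(H(t)),\\V'_+(U(t),H(t)),&\text{otherwise.}\end{cases}
\]
Then $p(t)\in[0,\beta]$, and $V(z,H(t))-V(U(t),H(t))\le p(t)(z-U(t))$ for all $z\ge0$. Moreover, $p>1$ only where $U<\lb(H)$, and $p<1$ only where $U>\ub(H)$.

Let $\tilde a$ be any control equal to $a$ on $(0,t-h]$. By \eqref{loc1},
\[
S_{\tilde a}(t)-S_a(t)\le D(t)\big[(1-p(t))\lambda-(\beta-p(t))\rho\big]+(1+\beta)e_h(t).
\]
Bound $\lambda$ from above by \eqref{loc2} and from below by $-\Delta_hL(t)$. Bound $\rho$ from below by \eqref{loc3}. This gives $S_{\tilde a}(t)-S_a(t)\le\Psi_h(t)$, where
\begin{align*}
\Psi_h(t):=D(t)\Big[&(1-p(t))^+\int_{t-h}^t(\delta(U,H)-\ell)\,du+(p(t)-1)^+\Delta_hL(t)\\
&+\beta\min\{\Delta_hL(t),\Delta_hR(t)\}\Big]+(2+\beta)e_h(t).
\end{align*}
This bound does not depend on $\tilde a$. The supremum of $\Gamma_{\tilde a}(t)$ over these $\tilde a$ is $\Gamma_a(t-h)$, so Proposition \ref{dpp} yields $\Gamma_a(t-h)-\Gamma_a(t)\le\E_y[\Psi_h(t)]$. Integrating over $t\ge h$, we obtain
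\begin{equation}\label{regret}
\frac1h\int_0^h\Gamma_a(t)\,dt-\Gamma_a(\infty)\le\E_y\int_h^\infty\frac{\Psi_h(t)}h\,dt .
\end{equation}

Let $\dot R$ be the density of the absolutely continuous part of $dR$. By \eqref{small} and Lebesgue's differentiation theorem, $\Psi_h/h$ converges a.e.\ to
\[
D\big[(1-p)^+(\delta(U,H)-\ell)+(p-1)^+\ell+\beta\min\{\ell,\dot R\}\big].
\]
The first two terms vanish a.e.\ by \eqref{rule}, and the third by (b). Since $0\le\Psi_h\le CG_h$, the generalized dominated convergence theorem and \eqref{L1} show that the right side of \eqref{regret} tends to $0$. By \eqref{ends}, the left side tends to $V(x,y)-V_a(x,y)$. Hence the strategy is optimal.

\emph{(ii) Necessity.} Let $\pi$ be optimal. By Lemma \ref{red}, it satisfies (a) and is generated by a control $a$. Subtracting the measure $dL\wedge dR$ from both $dL$ and $dR$ leaves $U$ unchanged and preserves admissibility. It raises the expected NPV by $(\beta-1)\E_y\int D\,(dL\wedge dR)$. So (b) holds.

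Let $\hat a(t)$ equal $0$ if $U(t-)<\lb(H(t-))$, equal $1$ if $U(t-)>\ub(H(t-))$, and equal $a(t)$ otherwise. Put $\xi=(\hat a-a)\delta(U,H)$. Condition \eqref{rule} says that $\xi=0$ a.e.

For $t\geq h$, let $\tilde a$ equal $\hat a$ on $(t-h,t]$ and $a$ elsewhere, and put $Q_h(t)=S_{\tilde a}(t)-S_a(t)$. This is measurable in $(t,\omega)$ by Lemma \ref{ode}, and $|Q_h|\le CG_h$ by Lemma \ref{local}. Optimality gives $\Gamma_a\equiv V(x,y)$, so $\E_y[Q_h(t)]\le0$ by Proposition \ref{dpp}.

Fix a path. Let $t>0$ be a continuity point of $(U,H)$ and a Lebesgue point of $\xi$ at which $e_h(t)=o(h)$. Almost every $t$ is of this kind. By \eqref{loc2},
\[
\int_{t-h}^t|\tilde\ell(u)-\ell(u)-\xi(t)|\,du=o(h),
\]
so $\lambda=h\xi(t)+o(h)$. We claim that $\rho^+=o(h)$. If $\xi(t)\le0$, this follows from \eqref{loc3}. If $\xi(t)>0$, then $U(t)>\ub(H(t))\ge0$. For small $h$ we then have $\tilde U\geq U-M_h(t)>0$ on $[t-h,t]$, so $\tilde R$ is constant there and $\rho\le0$.

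As $V$ is $\beta$-Lipschitz, replacing $\rho$ by $\rho^+$ does not increase the bracket in \eqref{loc1}. Therefore
\[
\liminf_{h\downarrow0}\frac{Q_h(t)}h\ge\gamma(t):=D(t)\begin{cases}\xi(t)\,\big(1-V'_-(U(t),H(t))\big),&\xi(t)>0,\\ |\xi(t)|\,\big(V'_+(U(t),H(t))-1\big),&\xi(t)\le0.\end{cases}
\]
Since $V'_+>1$ below $\lb$ and $V'_-<1$ above $\ub$, we have $\gamma(t)>0$ when $\xi(t)\ne0$, and $\gamma(t)=0$ otherwise. Fatou's lemma for $(Q_h+CG_h)/h$, together with \eqref{L1}, gives $\E_y\int_0^\infty\gamma\,dt\le0$. Hence $\xi=0$ a.e. \qed

\subsection{Proof of Corollary \ref{nonM}}
We use the standard device of taking the past as the state. Let $\Omega_0$ be the path space of $(X,Z)$, and set
\[
E:=E_0\times[0,\infty)\times\Omega_0,\qquad H(t):=\big(Z(t),\,t,\,(X,Z)(\cdot\wedge t)\big).
\]
Then $H$ is c\`adl\`ag, and $H(t)$ generates the history of $(X,Z)$ up to time $t$. Regard $r$ and $\delta$ as functions of the first coordinate. Let $\bP$ be the law of $(X,H)$.

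Take refining finite partitions of $E$ that generate its Borel $\sigma$-field. For $y$ with time coordinate $t$, let $\bP^n_y$ be the law of $\theta_t$ given that $H(t)$ lies in the $n$-th cell containing $y$. If this event is null, let $\bP^n_y=\bP$. These kernels are Borel. For each $t$, martingale convergence on a countable convergence-determining class shows that $\bP^n_{H(t)}$ converges weakly to $\bP(\theta_t\in\cdot\mid\cF_t)$ a.s.

Let $\bP_y=\lim_n\bP^n_y$ on the Borel set of $y$ where this limit exists, starts from $y$, and satisfies Assumption \ref{A2} (integer values of $x$ suffice). Elsewhere, let $\bP_y$ be the point mass at the constant path $(0,y)$, which satisfies that assumption. For each $t$, the state $H(t)$ lies a.s.\ in the first set, because
\[
R_0(s)\circ\theta_t\le X(t)+R_0(t+s),\qquad U_0(s)\circ\theta_t\le U_0(t+s).
\]
Thus $y_0=H(0)$ is a Markov state and $\bP_{y_0}=\bP$. Apply Theorem \ref{main} and take $b(t)=\lb(H(t))$. \qed

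\subsection{Proof of Theorem \ref{eqs}}
Consider $\pi^b$ from $(x,y)$. Put $Y=L-X-x$, $\overline Y(t)=\sup_{s\le t}Y(s)$ and $\sigma=\inf\{t:\overline Y(t)\ge0\}$. The times $\inf\{t:Y(t)>-1/n\}$ increase to $\sigma$. By quasi-left-continuity, $Y(\sigma)\ge0$ a.s.\ on $\{\sigma<\infty\}$, and so $\sigma=\kappa$. As $L$ is non-decreasing, \eqref{reg} now shows that, a.s.,
\begin{equation}\label{cross}
\overline Y<0\ \text{ on }[0,\kappa),\qquad\overline Y>0\ \text{ on }(\kappa,\infty).
\end{equation}

\emph{(i)} Suppose that $\pi^b$ is optimal at $(x,y)$. Since $\delta$ does not depend on the surplus, the same dividends can be paid from capital $x+z\geq0$. Hence
\[
V(x+z,y)\ge\E_y\int\big[L-\beta(\overline Y-z)^+\big]d\mu,
\]
with equality at $z=0$. By \eqref{cross}, the right side has derivative $\varphi_b(x,y)$ at $z=0$. For $x>0$, concavity of $V$ then gives $V'(x,y)=\varphi_b(x,y)$. For $x=0$, the Lipschitz bound gives $V'_+(0,y)=\beta=\varphi_b(0,y)$.

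By Theorem \ref{main}, this applies at every $(x,y)$ when $\lb\le b\le\ub$. So $V(\cdot,y)$ is concave and differentiable, hence $C^1$. Since $V'_+(0,y)>1$, the maximizer $b(y)$ is positive and $V'(b(y),y)=1$. This is \eqref{system}.

\emph{(ii)} Conversely, assume \eqref{system}. Let $(\tilde L,\tilde R)$ be generated from $x$ by any control. For $s\geq0$, let $g=\inf\{u\geq0:R(u)=R(s)\}$. If $R(s)>0$, then $R(s)=Y(g)\vee Y(g-)$, and otherwise $g=0$. In both cases \eqref{sk} gives
\[
\tilde R(s)-R(s)\ge\tilde L(g)-L(g)=\int_0^\infty(\tilde\ell(t)-\ell(t))1_{\{R(t)<R(s)\}}dt .
\]
Integrate against $\mu(ds)$. With $\kappa_t=\inf\{s\geq t:R(s)>R(t)\}$, we get
\[
\int(\tilde R-R)\,d\mu\ge\int_0^\infty(\tilde\ell(t)-\ell(t))D(\kappa_t)\,dt .
\]
By uniqueness in Proposition \ref{exist}, the path after time $t$ is that of $\pi^b$ from $U(t)$ along $\theta_t$. So \eqref{markov} and \eqref{cross} give $\beta\E_y[D(\kappa_t)\mid\cF_t]=D(t)\varphi_b(U(t),H(t))$. The gain of the control over $\pi^b$ is therefore at most
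\[
\E_y\int_0^\infty D\,(\tilde\ell-\ell)\,\big(1-\varphi_b(U,H)\big)\,dt .
\]
By Proposition \ref{exist}, $\varphi_b$ is non-increasing in $x$. The integrand is thus non-positive, by \eqref{system} and (c). Hence $\pi^b$ is optimal everywhere. Part (i) gives $V'(b(y),y)=1$, that is, $\lb(y)\le b(y)\le\ub(y)$. \qed

\section{Failure of optimality for non-concave bounds}\label{sec6}

We now prove Theorem \ref{sharp}, writing $\delta_i=\delta(\cdot,i)$. Under heavy discounting, the value in regime $2$ is nearly proportional to $\delta_2$. We tune regime $1$ so that the non-concavity of $\delta_2$ makes it profitable to pay at a low level and to wait at a higher one.

\subsection{The model}
For a smooth probability density $k$ with compact support in $(0,\infty)$, let
\[
f(u):=\int\delta_2(u-z)k(z)\,dz,\qquad u>\max\operatorname{supp}k .
\]
As the support shrinks to $0$, $f$ converges to $\delta_2$ on $(0,\infty)$. Since $\delta_2$ is not concave, we can choose $k$ and $u_0$ with $f''(u_0)>0$. Translating both to the right, we may also assume $\delta_1(u_0)>0$.

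Choose a compact interval $I$ around $u_0$, strictly to the right of $\operatorname{supp}k$, on which $f''>0$ and $\delta_1\ge c_0>0$. Choose intervals $I_j=[x_j-d,x_j+d]\subset I$ with $d>0$ and $x_1+d<u_0<x_2-d$. With $s=f'(u_0)$, we have $f'<s$ on $I_1$ and $f'>s$ on $I_2$.

Fix $N>\max I$ and $K>1/(\beta-1)$. For small $\varepsilon>0$, define $r,q,\alpha,p$ by
\[
r=1/\varepsilon,\qquad q=K/\varepsilon,\qquad\alpha=q+r,\qquad p\beta+(1-p)\varepsilon s=1+1/K .
\]
Then $p\to(1+1/K)/\beta\in(0,1)$ as $\varepsilon\downarrow0$. Regime $2$ is absorbing, and regime $1$ switches to it at rate $q$. The process $X$ is a standard Brownian motion $B$, plus an independent jump $J$ at the switch. With probability $p$ we have $J=-N$, and otherwise $-J$ has density $k$. Assumption \ref{A2} holds by Remark \ref{finiteE}.

We use the following exit estimate. Let a reflected path driven by $B$ start from $z>d'>0$, and suppose that $\ell\le c$ until the time $\tau$ at which it leaves $(z-d',z+d')$. Then $\tau$ is at least the smaller of $d'/(2c)$ and the hitting time of $d'/2$ by $|B|$. Hence
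\begin{equation}\label{exit}
\E[e^{-\tau/\varepsilon}]\le e^{-d'/(2c\varepsilon)}+\frac1{\cosh(d'/\sqrt{2\varepsilon})}=O(\varepsilon^n)\quad\text{for every }n .
\end{equation}

\subsection{The value in regime 2}
Put $v(z)=V(z,2)$ for $z\ge0$, and $v(z)=v(0)+\beta z$ for $z<0$. By Lemma \ref{shape}, $v$ is $\beta$-Lipschitz.

\begin{lemma}\label{asym}
As $\varepsilon\downarrow0$, $v/\varepsilon\to\delta_2$ uniformly on compact subsets of $(0,\infty)$.
\end{lemma}
\begin{proof}
Lemma \ref{red}, \eqref{apriori} and Brownian scaling give, locally uniformly in $z$,
\[
v(z)/\varepsilon\le\E\int_0^\infty e^{-t}\delta_2(z+\sqrt\varepsilon\,U_0(t))\,dt=\delta_2(z)+o(1).
\]
For the lower bound, pay at the full rate until the exit time $\tau$ from $(z-d',z+d')$ and pay nothing afterwards. Injections start only after $\tau$, so the strong Markov property gives
\[
v(z)\ge\varepsilon\,\delta_2(z-d')\big(1-\E[e^{-\tau/\varepsilon}]\big)-\beta\,\E[e^{-\tau/\varepsilon}]\;\E\int_0^\infty e^{-t/\varepsilon}dR_0(t).
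\]
Apply \eqref{exit}, and then let $d'\downarrow0$.
\end{proof}

\subsection{Proof of Theorem \ref{sharp}}
Let $w(u)=\E[v(u+J)]$ and $g(u)=qw(u)-\alpha u$. The function $g$ is Lipschitz with constant $O(1/\varepsilon)$. Uniformly on $I$, Lemma \ref{asym} gives
\[
w'(u)=p\beta+(1-p)\int v(z)k'(u-z)\,dz=p\beta+(1-p)\varepsilon\,(f'(u)+o(1)).
\]
By the choice of $p$, it follows that $g'=K(1-p)(f'-s)+o(1)$ on $I$. So there is $c_1>0$ such that, for all small $\varepsilon$,
\begin{equation}\label{slopes}
g'\le-c_1\ \text{ on }I_1,\qquad g'\ge c_1\ \text{ on }I_2 .
\end{equation}

Take any $b$. If $V_{\pi^b}(\cdot,2)\ne V(\cdot,2)$, there is nothing to prove, so assume equality. Let $(U,L,R)$ be the path of $\pi^b$ driven by $B$ with the regime frozen at $1$. Condition on the switching time and on $J$, and then use $L=x+B+R-U$. This gives
\begin{equation}\label{rep}
\begin{split}
V_{\pi^b}(x,1)&=\E\int_0^\infty e^{-\alpha t}\big[dL-\beta\,dR+qw(U)\,dt\big]\\
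&=x+\E\int_0^\infty e^{-\alpha t}\big[g(U)-\alpha(\beta-1)R\big]dt .
\end{split}
\end{equation}
The same formula holds for any $\tilde b$ with $\tilde b(2)=b(2)$. We choose $x$ and $\tilde b(1)$ as follows.
\begin{itemize}
\item If $b(1)\ge x_1+d$, take $j=1$, $x=x_1$ and $\tilde b(1)=0$. In the interior of $I_1$, $\pi^b$ pays nothing and $\pi^{\tilde b}$ pays at rate at least $c_0$.
\item If $b(1)<x_1+d$, take $j=2$, $x=x_2$ and $\tilde b(1)=N$. In the interior of $I_2$, $\pi^b$ pays at rate at least $c_0$ and $\pi^{\tilde b}$ pays nothing.
\end{itemize}

Let $\tau$ be the first time at which $U$ or $\tilde U$ leaves the interior of $I_j$. For $t<\tau$, we have $R(t)=\tilde R(t)=0$, and \eqref{slopes} gives $g(\tilde U(t))-g(U(t))\ge c_0c_1t$. For all $t$, \eqref{sk} and \eqref{apriori} give $|R-\tilde R|\le M$ and $|U-\tilde U|\le2M$, where $M(t)=\int_0^t\delta_1(N+U_0(u))\,du$. By \eqref{rep},
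\[
V_{\pi^{\tilde b}}(x,1)-V_{\pi^b}(x,1)\ge\frac{c_0c_1}{\alpha^2}-\frac C\varepsilon\,\E\int_\tau^\infty e^{-\alpha t}(t+M(t))\,dt,
\]
with $C$ independent of $\varepsilon$ and $b$.

For $\alpha\ge2$, the last integral is at most $e^{-\alpha\tau/2}\int_0^\infty e^{-t}(t+M(t))\,dt$. The second factor is square integrable, because $\delta_1$ grows at most linearly. By the Cauchy--Schwarz inequality and \eqref{exit}, applied to both paths, the subtracted term is $O(\varepsilon^3)$ uniformly in $b$. The first term equals $c_0c_1\varepsilon^2/(1+K)^2$. Thus one sufficiently small $\varepsilon$ makes the difference positive for every such $b$. \qed

\appendix
\section{Proof of auxiliary results}\label{secA}

\subsection{Proof of Proposition \ref{exist}}
Take two paths with the stated properties, starting from $x\le\tilde x$. Where $U>\tilde U$, either $U>b(H)$ or $\tilde U<b(H)$. In both cases $\tilde\ell\le\ell$ a.e. Lemma \ref{comp} gives $U\le\tilde U$, which proves monotonicity in $x$ and uniqueness of $U$. By (b), $L$ and $R$ are the positive and negative variations of $x+X-U$, so they are unique as well.

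For existence, let $(U^n,\ell^n,R^n)$ be given by Lemma \ref{ode} for
\[
f_n(t,u)=\delta(u,H(t))\min\{1,\,n(u-b(H(t)))^+\}.
\]
Since $f_n$ increases with $n$, Lemma \ref{comp} shows that $U^n$ decreases to a limit $U$. This limit is adapted and measurable in $(x,\omega)$.

Fix $\omega$. As $0\le\ell^n\le m_x$, a subsequence of $(\ell^n)$ converges weakly in $L^2$ on bounded intervals to some $\ell^*$, and the integrals converge locally uniformly. By \eqref{sk}, $U$ belongs to a reflected path $(U,\ell^*,R^*)$. We have $\ell^n\le\delta(U^n,H)\to\delta(U,H)$. Also, $\ell^n\to0$ on $\{U<b(H)\}$ and $\ell^n\to\delta(U,H)$ on $\{U>b(H)\}$. Hence $\ell^*\le\delta(U,H)$, and $\ell^*$ satisfies (c).

Subtract $dL^*\wedge dR^*$ from both $dL^*$ and $dR^*$. This measure is carried by $\{U=0\}$, so (a) and (c) are preserved, and (b) now holds. The resulting $L$ and $R$ are the variations of $x+X-U$. They are therefore adapted and measurable in $(x,\omega)$, and left difference quotients of $L$ give a progressive version of $\ell$. Admissibility follows from \eqref{apriori} and Assumption \ref{A2}. \qed

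\subsection{Proof of Proposition \ref{dpp}}
Each $\cF_s$ is countably generated. Hence the predictable $\sigma$-field on $(0,\infty)\times\Omega$ is generated by a countable algebra $\mathcal A$. Let $\cC$ be the countable set of $\mathcal A$-simple controls with rational values. It is dense among all controls in $L^1$ of the finite measure $Dm_x\,dt\,d\bP_y$, for every $(x,y)$. By Lemmas \ref{red} and \ref{stab},
\[
V=\sup_{c\in\cC}V_c\qquad\text{on }[0,\infty)\times E .
\]
In particular, $V$ is Borel.

Fix $a$, $t$ and a Markov state $y$. For $c\in\cC$, let $a^c$ equal $a$ on $(0,t]$, and let $a^c(t+s)=c(s)\circ\theta_t$ for $s>0$. Uniqueness in Lemma \ref{ode} and \eqref{markov} give
\[
\E_y[\Phi(x,a^c)\mid\cF_t]=\int_{[0,t]}D\,d(L-\beta R)+D(t)V_c(U(t),H(t))=:S^c .
\]
Thus $S_a(t)=\sup_{c\in\cC}S^c$, which is integrable by \eqref{dom}.

For a countable $\cF_t$-measurable partition $(B_j)$ of $\Omega$ and $c_j\in\cC$, the control $\sum_j1_{B_j}a^{c_j}$ equals $a$ on $(0,t]$. Its expected NPV is $\E_y[\sum_j1_{B_j}S^{c_j}]$, which is at most $\E_y[S_a(t)]$. Enumerate $\cC=\{c_1,c_2,\dots\}$, and let $B_j$ be the event that $j$ is the first index with $S^{c_j}>S_a(t)-\varepsilon$. This choice shows that $\Gamma_a(t)\ge\E_y[S_a(t)]-\varepsilon$ for every $\varepsilon>0$.

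For the reverse inequality, note that $\cF_{t+s}=\cF_t\vee\theta_t^{-1}\cF_s$. The predictable $\sigma$-field on $(t,\infty)\times\Omega$ is therefore generated by the sets $(t,\infty)\times B$ with $B\in\cF_t$, together with the sets $\{(t+s,\omega):(s,\theta_t\omega)\in A\}$ with $A\in\mathcal A$. So every control equal to $a$ on $(0,t]$ is a limit in $L^1(Dm_x\,dt\,d\bP_y)$ of controls $\sum_j1_{B_j}a^{c_j}$ with finite partitions. Lemma \ref{stab} gives $\Gamma_a(t)\le\E_y[S_a(t)]$. \qed

\end{document}
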